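# Weak and Superfluous Dimensions: Spectral Conditions for Likelihood Inference in Latent Space Models of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood inference for latent space network models has been justified when every eigenvalue of the Gram matrix of the latent vectors is of the order of the number of nodes $n$. This excludes faint features, features shared by small groups, and any over-specification of the latent dimension. We relax the requirement for the box-constrained maximum likelihood estimator, assuming bounded parameters, a fixed dimension, and a smooth, locally strongly concave edge log-likelihood.

First, the usual normal limit holds at every node once the smallest eigenvalue $\lambda_k$ satisfies $\lambda_k\gg n^{4/7}$, with no condition on eigengaps, condition number or incoherence. For incoherent latent vectors, $\lambda_k\gg n^{1/2}$ suffices. Second, an example with Gaussian edges shows that neither condition can be weakened for this estimator. Third, suppose each eigenvalue is either much larger or much smaller than $n^{1/2}$, with zeros allowed. Then the normal limit persists for the degree parameters and the coordinates with large eigenvalues, at all but $o(n)$ nodes.

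## 1. Introduction

Relations among people, brain regions or firms are commonly recorded as networks. Latent space models [8, 15] summarize such data by one low-dimensional vector per node, and let the law of an edge depend on the inner product of two vectors. The fitted vectors are then plotted, clustered and used as covariates, so they need reliable standard errors.

We ask which spectral conditions on the latent vectors these standard errors require. Write $\lambda_1\ge\dots\ge\lambda_k$ for the eigenvalues of their Gram matrix.

One line of work treats spectral estimators in linear models. It includes rowwise limit theorems [1], weak loadings [2], higher-order bias [23], coherent eigenvectors [24], and over-specified dimensions [13, 16, 18]. These arguments use the representation of the estimator by eigenvectors, which the maximum likelihood estimator (MLE) lacks under a nonlinear link.

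A second line treats the likelihood directly. Li et al. [12] prove asymptotic normality of the constrained MLE when the $\lambda_a/n$ have distinct positive limits. Tian, Sun and He [20] remove distinctness but retain $\lambda_k\gtrsim n$. For rectangular factor models with missing entries, Huang and Gu [9] allow weaker signals at a polynomial cost in the incoherence parameter.

Two common situations remain unresolved. A feature shared by $s$ nodes contributes an eigenvalue of order $s$, which is both weak and coherent. An analyst who fits too many dimensions faces $\lambda_k=0$. We address both in the model of [20], with bounded parameters and fixed $k$.

1. *Weak dimensions.* We prove the normal limit of [20, Theorem 1] at node $i$ whenever $\lambda_k\gg\sqrt n$ and $\lambda_k^3\gg n^2\sqrt{\pi_i}$, where $\pi_i$ is the leverage of the node. This covers every node if $\lambda_k\gg n^{4/7}$. Uniqueness and a uniform error bound hold once $\lambda_k$ exceeds a large multiple of $\sqrt n$.
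2. *Sharpness.* In a one-dimensional family with Gaussian edges, both conditions are necessary for the normal limit of the MLE.
3. *Superfluous dimensions.* If $\lambda_r\gg\sqrt n\gg\lambda_{r+1}$, the normal limit holds for the degree parameter and the first $r$ coordinates, outside a deterministic set of $o(n)$ nodes.

Section 2 gives the model and Section 3 reviews the existing conditions. Sections 4 and 5 state the results, and Section 6 discusses their limits. All proofs are in the Supplementary Material at the end.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The symbols $O_F$ and $o_F$ refer to the Frobenius norm, and $a_n\gg b_n$ means $b_n/a_n\to0$. A bound holds *with high probability* (w.h.p.) if, for every $D>0$, it holds with probability $1-O(n^{-D})$, with constants that may depend on $D$.

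## 2. Latent Space Model

Node $i$ has parameter $y_i=(z_i^\top,\alpha_i)^\top\in\mathbb R^{k+1}$, and $Y=[Z,\alpha]$ has rows $y_i^\top$. The dimension $k$ is fixed. For $i<j$ we observe independent edges
$$A_{ij}=A_{ji}\sim p(\cdot\mid\Theta_{ij}),\qquad \Theta_{ij}=\alpha_i+\alpha_j+\langle z_i,z_j\rangle. \tag{1}$$
The matrix $\Theta$ is unchanged by orthogonal transformations of the $z_i$. It is also unchanged by the translation $z_i\mapsto z_i-c$, $\alpha_i\mapsto\alpha_i+c^\top z_i-\|c\|^2/2$. Part (i) of the next condition is therefore only a normalization of the true parameter $Y^\star$, which may depend on $n$.

**Condition 1 (True parameters).**

(i) $1_n^\top Z^\star=0$ and $Z^{\star\top}Z^\star=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\ge\dots\ge\lambda_k\ge0$.

(ii) $\|Z^\star\|_{2\to\infty}\le M_1$ and $\|\alpha^\star\|_\infty\le M_1$ for a constant $M_1$.

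**Condition 2 (Edgewise distributions).** The support of $p(\cdot\mid\theta)$ does not depend on $\theta$, and $\ell(\theta;x)=\log p(x\mid\theta)$ is three times differentiable in $\theta$. For each $b$ there are positive constants $\kappa_1,\kappa_2,\kappa_3$ such that $\kappa_1\le-\ell''\le\kappa_2$ and $|\ell'''|\le\kappa_3$ for all $|\theta|\le b$ and all $x$ in the support.

These are the conditions of [20] without the eigenvalue bound and without the tail assumption on the score. The latter is automatic by Lemma A.1. Gaussian, Bernoulli and Poisson edges with canonical links are included.

## 3. Gaps in the Existing Theory

### 3.1. Constrained Maximum Likelihood Estimator

Fix a constant $M>M_1$ and let $\mathcal B=\{Y:\|Z\|_{2\to\infty}\le M,\ \|\alpha\|_\infty\le M\}$. The constrained MLE $\hat Y$ minimizes
$$L(Y)=-\sum_{i<j}\ell(\Theta_{ij};A_{ij})\quad\text{subject to}\quad Y\in\mathcal B,\quad 1_n^\top Z=0. \tag{2}$$
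Let $\hat Q$ minimize $\|\hat Z-Z^\star Q\|_F$ over orthogonal $Q$, and put $\hat Y_q=[\hat Z_q,\hat\alpha]=[\hat Z\hat Q^\top,\hat\alpha]$. Ties are broken measurably. With $w_j=(z_j^\top,1)^\top$, let
$$\Sigma_i(Y)=-\sum_{j\ne i}\ell''(\Theta_{ij};A_{ij})\,w_jw_j^\top .$$

For a set $\mathcal I$ of $m$ nodes, $y_{\mathcal I}$ stacks the $y_i$, and $\Sigma_{\mathcal I}$ is block diagonal with blocks $\Sigma_i$. The size $m$ is fixed, but the set may depend on $n$. The limit of interest is
$$\Sigma_{\mathcal I}(\hat Y_q)^{1/2}\,(\hat y_{q,\mathcal I}-y^\star_{\mathcal I})\xrightarrow{d}\mathcal N(0,I_{m(k+1)}). \tag{3}$$
Theorem 1 of [20] proves (3), uniqueness, and $\|\hat Y_q-Y^\star\|_{2\to\infty}\lesssim n^{-1/2}\log n$, assuming $\lambda_k\gtrsim n$ and $M\ge2M_1$.

### 3.2. Signal Strength and Incoherence

Since $\lambda_1\le M_1^2n$, the assumption $\lambda_k\gtrsim n$ forces strong signals, a bounded condition number, incoherence and a correct dimension all at once.

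The closest weak-signal result we know is [9]. For a fully observed square matrix with curvature of order one, its Assumption 3 asks for a bounded condition number and
$$\lambda_k\gg\mu^{7/2}(\log n)^{5k/2+2}\sqrt n,$$
where $\mu$ is the incoherence parameter. (Its supplement lets the condition number vary.) For a feature carried by about $\lambda_k$ nodes we have $\mu\asymp n/\lambda_k$, and the display requires $\lambda_k\gg n^{8/9}$. That paper also handles missing data and analyzes an algorithm, neither of which we do.

## 4. Maximum Likelihood Estimator with Weak Latent Dimensions

### 4.1. Cancellation of the Leading Bias

When $\lambda_k\ge\sqrt n$, define
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k,n),\qquad \pi_i=w_i^{\star\top}\Lambda^{-1}w_i^\star,\qquad b_i=\frac{n^2\sqrt{\pi_i}}{\lambda_k^3}.$$
The leverages $\pi_i$ sum to $k+1$ and satisfy $1/n\le\pi_i\lesssim1/\lambda_k$.

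We first explain informally why $b_i$ appears. Node $i$ is fitted by regressing its edges on the estimates of all other nodes. Those estimates are noisy, which attenuates the fit. They also depend on the edges of node $i$, which inflates it.

Measured in standard errors, each effect has size $\varrho\sqrt{n\pi_i}$, where $\varrho=\sqrt n/\lambda_k$. Bounding them separately would require $\lambda_k\gg n^{2/3}$. However, they cancel, because the variance of the score equals the expected curvature. The terms of the next order have negligible mean. What remains has size $\varrho^3\sqrt{n\pi_i}=b_i$.

### 4.2. Asymptotic Theory

**Theorem 1.** *Assume Conditions 1–2. There is a constant $C_0\ge5$, depending only on $k$, $M_1$, $M$ and the constants in Condition 2, such that the following hold when $\lambda_k\ge C_0\sqrt n$.*

*(i) W.h.p., $\hat\alpha$ is unique, $\hat Z$ is unique up to an orthogonal transformation, and for all $i$,*
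$$\|\Lambda^{1/2}(\hat y_{q,i}-y_i^\star)\|\le C\big(\sqrt{\log n}+b_i\big).$$

*(ii) If $\lambda_k\gg\sqrt n$ and $\max_{i\in\mathcal I}b_i\to0$, then (3) holds.*

We always have $b_i\lesssim n^2\lambda_k^{-7/2}$, and $b_i\lesssim\varrho^3$ when $\pi_i\lesssim1/n$. This gives the following corollary.

**Corollary 1.** *Assume Conditions 1–2. Suppose that either $\lambda_k\gg n^{4/7}$, or $\lambda_k\gg\sqrt n$ and $\max_i\pi_i\lesssim1/n$. Then (3) holds for every $\mathcal I$ of fixed size, and w.h.p.*
$$\|\hat Z_q-Z^\star\|_{2\to\infty}\lesssim\sqrt{\log n/\lambda_k},\qquad\|\hat\alpha-\alpha^\star\|_\infty\lesssim\sqrt{\log n/n}.$$

For $\lambda_k\asymp n$ this recovers Theorem 1 of [20], with $\sqrt{\log n}$ in place of $\log n$. Under the conditions of the corollary, each coordinate is estimated at the rate set by its own eigenvalue, so a weak coordinate does not degrade a strong one.

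**Remark 1 (Sources of the method).** The use of the Procrustes symmetry to restore convexity is due to [20] and [5]. Weighting errors by $\Lambda^{1/2}$ follows [21], and Lemma A.3 uses a weighted form of an inequality in [22]. Leave-one-out arguments come from [6, 14]. Our contribution is the higher-order analysis in Lemma B.3, which establishes the cancellation for general edge distributions.

### 4.3. Sharpness

Let $k=1$, $\alpha^\star=0$ and $A_{ij}\sim\mathcal N(\Theta^\star_{ij},1)$. Let the first $s$ entries of $Z^\star$ equal $a$, the next $s$ equal $-a$, and the rest equal zero. Here $0<a\le M_1$ and $s\le n/2$ may depend on $n$. Let $T_n$ be the first coordinate of the left side of (3) for $\mathcal I=\{1\}$.

**Theorem 2.** *In this model, suppose $\lambda_1=2sa^2\ge C_0\sqrt n$ and put $\varrho=\sqrt n/\lambda_1$. There are variables $N_n\xrightarrow{d}\mathcal N(0,1)$ such that*
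$$T_n=(1+\varrho^2)N_n-\frac{\sqrt{1+\varrho^2}}{1+\sqrt{1-\varrho^4}}\sqrt{b_1^2-\varrho^6}+o_P(1+b_1).$$
*Hence (3) holds at node 1 if and only if $\lambda_1\gg\sqrt n$ and $b_1\to0$.*

For $a=M_1$ and $\lambda_1\sim Kn^{4/7}$, the limit of $T_n$ is $\mathcal N(-M_1K^{-7/2}/2,\,1)$, which is biased however large $K$ is. For $s=\lfloor n/2\rfloor$ and $\lambda_1\sim K\sqrt n$ with $K>C_0$, the limiting variance is $(1+K^{-2})^2$. So neither growth condition in Corollary 1 can be weakened.

## 5. Maximum Likelihood Estimator with Superfluous Dimensions

Suppose the last $k-r$ eigenvalues are negligible, as when the true dimension is $r<k$. The extra coordinates then fit noise. Their contribution to $\hat\Theta-\Theta^\star$ can be of the same order as the ordinary estimation error, and the convexity behind Theorem 1 is unavailable.

Let $\mathsf s=\{1,\dots,r,k+1\}$. A superscript $\mathsf s$ selects these coordinates of each node, or the corresponding principal submatrix.

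**Theorem 3.** *Assume Conditions 1–2 and $\lambda_r\gg\sqrt n\gg\lambda_{r+1}$ for a fixed $0\le r<k$. The first requirement is void if $r=0$.*

*(i) There are deterministic sets $\mathcal J_n$ of $o(n)$ nodes such that, for every $\mathcal I$ of fixed size $m$ disjoint from $\mathcal J_n$,*
$$\Sigma^{\mathsf s}_{\mathcal I}(\hat Y_q)^{1/2}\,(\hat y^{\mathsf s}_{q,\mathcal I}-y^{\star\mathsf s}_{\mathcal I})\xrightarrow{d}\mathcal N(0,I_{m(r+1)}).$$

*(ii) $2\{L(Y^\star)-L(\hat Y)\}/n\to(r+1)+2(k-r)$ in probability.*

In particular, the normal limit holds for $m$ nodes drawn uniformly at random, independently of the data. The proof shows that the limiting covariance is the oracle one. Part (ii) shows that a superfluous dimension adds twice its parameter count to the likelihood ratio statistic.

**Remark 2 (Idea of the proof).** We bound the maximized likelihood from above by Lehner's variational formula [11] and the matrix concentration of [4]. The bound resembles ground-state formulas for multi-species spherical models [17]. A matching lower bound comes from the doubly stochastic rescaling of the noise used for rank estimation in [10]. Because the two bounds agree, the superfluous coordinates must be nearly orthogonal to smooth functions of the true positions. This decouples the score equations.

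## 6. Discussion

For bounded parameters and fixed dimension, the condition $\lambda_k\gtrsim n$ can be replaced by $\lambda_k\gg n^{4/7}$, and in general by nothing weaker. Several questions remain.

First, Theorem 3 allows $o(n)$ exceptional nodes and excludes eigenvalues of exact order $\sqrt n$. We do not know whether the exceptional nodes can be removed. Second, Theorem 2 concerns the MLE, and a bias-corrected estimator might work at high-leverage nodes below $n^{4/7}$. Third, our results are for the global solution of (2). We have not extended the algorithmic guarantees of [20] to these regimes.

---

# Supplementary Material

Throughout, $n$ is large and $c,C$ are positive constants that may change between lines. Unless stated otherwise, sums over pairs omit $j=i$.

## A. Preliminaries

For a general spectrum put $\Lambda=\operatorname{diag}(\lambda_1\vee\sqrt n,\dots,\lambda_k\vee\sqrt n,n)$. Let $\Gamma$ be $\Lambda^{-1}$ with its last entry set to zero. For a parameter $Y$, define matrices $X,U,V$ by their rows
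$$x_i=\Lambda^{1/2}(y_i-y_i^\star),\qquad u_i=\Lambda^{-1/2}w_i^\star,\qquad v_i=\Lambda^{-1/2}w_i=u_i+\Gamma x_i .$$
For $Y\in\mathcal B$ we have $\|u_i\|,\|v_i\|\le Cn^{-1/4}$. The matrix $\Delta=\Theta-\Theta^\star$ satisfies
$$\Delta=XU^\top+UX^\top+X\Gamma X^\top,\qquad\Delta_{ij}=x_i^\top v_j+u_i^\top x_j=x_i^\top u_j+v_i^\top x_j. \tag{A.1}$$

Let $\omega_{ij}$ be the value of $-\mathbb E_\theta\ell''(\theta;\cdot)$ at $\theta=\Theta^\star_{ij}$, including for $i=j$. Define matrices with zero diagonal by
$$E_{ij}=\ell'(\Theta^\star_{ij};A_{ij}),\qquad F_{ij}=\ell''(\Theta^\star_{ij};A_{ij})+\omega_{ij},\qquad G_{ij}=\ell'(\Theta_{ij};A_{ij}).$$
On $\mathcal B$, Taylor's theorem gives
$$G_{ij}=E_{ij}-\omega_{ij}\Delta_{ij}+R_{ij},\qquad R_{ij}=F_{ij}\Delta_{ij}+O(\Delta_{ij}^2). \tag{A.2}$$
As a function of $X$, the loss has derivatives
$$\nabla L=-GV,\qquad\nabla^2L[H,H]=-\tfrac12\sum_{i\ne j}\ell''(\Theta_{ij};A_{ij})(HV^\top+VH^\top)_{ij}^2-\langle G,H\Gamma H^\top\rangle. \tag{A.3}$$
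We also write
$$\xi_i=\sum_jE_{ij}u_j,\quad S_i=\sum_j\omega_{ij}u_ju_j^\top,\quad B_i=\sum_j\omega_{ij}u_jx_j^\top,\quad\hat S_i=\Lambda^{-1/2}\Sigma_i(\hat Y_q)\Lambda^{-1/2}.$$

Let $\mathcal G$ be the subspace of those $X$ for which $1_n^\top Z=0$ and $Z^{\star\top}Z$ is symmetric. Equivalently,
$$(U^\top X)_{k+1,b}=0,\qquad\Lambda_{aa}(U^\top X)_{ab}=\Lambda_{bb}(U^\top X)_{ba}\qquad(a,b\le k). \tag{A.4}$$
If a set $\mathsf s$ of columns of $U$ is orthonormal, then
$$\|X_{\mathsf s}U_{\mathsf s}^\top+U_{\mathsf s}X_{\mathsf s}^\top\|_F^2=2\|X_{\mathsf s}\|_F^2+2\operatorname{tr}\{(U_{\mathsf s}^\top X_{\mathsf s})^2\}. \tag{A.5}$$
By (A.4), the trace is nonnegative on $\mathcal G$.

We use two published facts.

**Fact 1.** Let $\mathcal X$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $R_0$. Put $\sigma^2=\|\mathbb E\mathcal X^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For deterministic $\mathcal Z\succ0$, with probability at least $1-2de^{-t}$,
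$$\lambda_{\max}\big(\mathcal X-\mathcal Z^{-1}-\mathbb E[\mathcal X\mathcal Z\mathcal X]\big)\le C\big\{\sqrt{v\sigma}\log^{3/4}d+v\sqrt t+R_0^{1/3}(\sigma t)^{2/3}+R_0t\big\}.$$
This is the sharp concentration theorem of [4, Section 2.3.2]. The top of the spectrum of the associated free model is at most zero by Lehner's formula [11].

**Fact 2** ([7, Theorems 2.1–2.2]). Let $H$ be symmetric with independent centered entries, with $\sqrt nH_{ij}$ uniformly sub-exponential, and with variances of order $1/n$ that sum to one in each row. Let $\rho_{\rm sc}$ be the semicircle law. Then $\max_j|g(H)_{jj}-\int g\,d\rho_{\rm sc}|=o_P(1)$ for continuous $g$ of compact support. The eigenvalue distribution function is uniformly within $O_P(n^{-0.9})$ of that of $\rho_{\rm sc}$.

**Lemma A.1.** *The $E_{ij}$ are centered and uniformly sub-exponential, with variance $\omega_{ij}\in[c,C]$. The weight $\omega_{ij}$ is a continuous function of $\Theta_{ij}^\star$. W.h.p. $\|E\|+\|F\|\le C\sqrt n$, with $C$ independent of $D$.*

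*Proof.* For $|t|\le1$, the likelihood ratio of $\Theta^\star_{ij}+t$ to $\Theta^\star_{ij}$ has mean one and lies between $e^{tE_{ij}-Ct^2}$ and $e^{tE_{ij}}$. So $\mathbb Ee^{tE_{ij}}\le e^{Ct^2}$, and we may differentiate twice under the expectation at $t=0$. This gives the mean and the variance. Continuity follows from Scheffé's lemma and the bound on $\ell'''$.

Truncating the entries at $\log^2n$ and recentering changes $E$ by at most $n^{-10}$ in norm w.h.p., and does not increase variances. Apply Fact 1 to $\pm n^{-1/2}$ times the truncated matrix, with $\mathcal Z=I$ and $t=\log^2n$. The same argument applies to $F$. ∎

Call $\phi\in\mathbb R^n$ a *score vector* if $\phi_j=\sum_aE_{ja}c_{ja}$ with deterministic coefficients satisfying $\max_j\sum_ac_{ja}^2\le C$.

**Lemma A.2.** *For score vectors $\phi,\psi$, a deterministic matrix $K$ and a node $i$, each of the following holds w.h.p., with probability bounds uniform in these choices:*

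- *(a) $|\langle K,E\rangle|\le n^{0.01}\|K\|_F$;*
- *(b) $|\sum_{j,l}E_{ij}K_{jl}E_{il}-\sum_j\omega_{ij}K_{jj}|\le n^{0.51}\|K\|$;*
- *(c) $|\phi^\top\psi-\mathbb E\phi^\top\psi|\le n^{0.51}$;*
- *(d) $|\phi^\top E\psi|\le n^{1.01}$.*

*Proof.* Let $f^e$ denote $f$ with edge $e$ resampled. Burkholder's inequality gives
$$\|f-\mathbb Ef\|_{L^q}^2\le C_q\sum_e\|f-f^e\|_{L^q}^2.$$
The right side is $O(\|K\|_F^2)$ in (a) and $O(n\|K\|^2)$ in (b).

Let $\psi$ have coefficients $d_{ja}$, and let $e=\{j,a\}$. In (c), the change has $L^q$ norm $O(|c_{ja}|+|c_{aj}|+|d_{ja}|+|d_{aj}|)$. The squares sum to $O(n)$.

For (d), write $(E\psi)_j=\sum_lE_{jl}^2d_{lj}+\sum_lE_{jl}(\psi_l-E_{jl}d_{lj})$. The last brackets are independent of row $j$. Hence
$$g_j:=\|(E\psi)_j\|_{L^{2q}}\le C\Big(\sum_l|d_{lj}|+\sqrt n\Big),\qquad\sum_jg_j^2\le Cn^2.$$
The same bound holds for $g_j'=\|(E\phi)_j\|_{L^{2q}}$. Changing $\phi$, $E$ and $\psi$ in turn gives
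$$\|f-f^e\|_{L^q}\le C(1+|c_{ja}|g_j+|c_{aj}|g_a+|d_{ja}|g'_j+|d_{aj}|g'_a),$$
and the squares sum to $O(n^2)$. Also $\mathbb Ef=\sum_{j,l}c_{jl}d_{lj}\mathbb EE_{jl}^3=O(n)$. Markov's inequality with large $q$ completes all four cases. ∎

**Lemma A.3.** *For any spectrum, w.h.p. every aligned MLE has $X\in\mathcal G$ and $\|X\|_F\le C_1\sqrt n$, where $C_1\ge2$ is independent of $D$.*

*Proof.* The matrix $\Delta$ has bounded rank and bounded entries. So $L(\hat Y)\le L(Y^\star)$ gives
$$c\|\Delta\|_F^2-Cn\le\langle E,\Delta\rangle\le C\sqrt n\|\Delta\|_F,$$
and $\|\Delta\|_F^2\le Cn$. By centering, the latent and degree parts of $\Delta$ are orthogonal. Therefore $n\|\hat\alpha-\alpha^\star\|^2\le Cn$ and $\|\hat Z_q\hat Z_q^\top-Z^\star Z^{\star\top}\|_F^2\le Cn$.

Optimal alignment makes $Z^{\star\top}\hat Z_q$ symmetric and positive semidefinite. Put $\delta=\hat Z_q-Z^\star$ and $\varsigma=\hat Z_q+Z^\star$. Then $\delta^\top\varsigma$ is symmetric, so
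$$\|\hat Z_q\hat Z_q^\top-Z^\star Z^{\star\top}\|_F^2=\tfrac14\|\delta\varsigma^\top+\varsigma\delta^\top\|_F^2\ge\tfrac12\operatorname{tr}(\delta^\top\delta\,\varsigma^\top\varsigma).$$
The matrix $\varsigma^\top\varsigma$ dominates both $Z^{\star\top}Z^\star$ and $\delta^\top\delta$. The first comparison gives $\sum_a\lambda_a\|\delta_{\cdot a}\|^2\le Cn$. The second gives $\|\delta\|_F^2\le C\sqrt n$. ∎

On the event of Lemma A.1, every $Y\in\mathcal B$ with $\|X\|_F\le C_1\sqrt n$ satisfies
$$\|V\|_F\le C,\qquad\|\Delta\|_F+\|G\|\le C\sqrt n. \tag{A.6}$$

**Lemma A.4.**

*(a) For positive definite matrices of fixed size, $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\to I$ implies $\hat\Sigma^{1/2}\Sigma^{-1/2}\to I$.*

*(b) Suppose $U_{\mathsf s}$ has orthonormal columns. Suppose the aligned MLE satisfies $S_i^{\mathsf s}x_i^{\mathsf s}-\xi_i^{\mathsf s}=o_P(1)$ and $\hat S_i^{\mathsf s}-S_i^{\mathsf s}=o_P(1)$ for $i\in\mathcal I$. Then the version of (3) for the coordinates $\mathsf s$ holds.*

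*Proof.* (a) The matrix $K=\hat\Sigma^{1/2}\Sigma^{-1/2}$ satisfies $K^\top K\to I$ and is similar to a positive definite matrix. Any limit point is orthogonal with nonnegative eigenvalues, so it equals $I$.

(b) Drop the superscript. We have $cI\preceq S_i\preceq CI$. Apply (a) with $\Sigma=\Lambda^{1/2}S_i\Lambda^{1/2}$. The $i$th block of the statistic becomes $O_iS_i^{-1/2}\xi_i+o_P(1)$, with $O_i$ deterministic and orthogonal. Edges within $\mathcal I$ contribute $o_P(1)$, and without them the blocks are independent. Lyapunov's theorem applies because $\sum_j\|u_j\|^3\le Cn^{-1/4}$. ∎

## B. Proof of Theorem 1

Here $U^\top U=I$. Put
$$\lambda=\min(\lambda_k,n^{15/26}),\qquad\epsilon=\sqrt n/\lambda\in[n^{-1/13},1/C_0],\qquad\nu_i=\sqrt n\|u_i\|\ge1.$$
The cap on $\lambda$ lets powers of $\epsilon$ absorb lower-order terms. On $\mathcal B$,
$$\|\Gamma\|\le\frac{\epsilon}{\sqrt n},\quad\|u_i\|+\|v_i\|\le\frac C{\sqrt\lambda},\quad\frac{\nu_i}{\sqrt\lambda}\le C\epsilon,\quad\frac{n^{0.01}}{\sqrt\lambda}\le\epsilon^3,\quad\sum_i\nu_i^2\le Cn. \tag{B.1}$$
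Considering the two possible values of $\lambda$ gives
$$\epsilon^3\nu_i\le b_i+Cn^{-1/52}. \tag{B.2}$$

### B.1. Convexity and Uniqueness

Let $\mathcal K=\{X\in\mathcal G:\|X\|_F\le C_1\sqrt n,\ Y\in\mathcal B\}$, a compact convex set. For $X\in\mathcal K$ and $H\in\mathcal G$, (A.5) gives
$$\|HV^\top+VH^\top\|_F\ge(\sqrt2-C\epsilon)\|H\|_F.$$
The diagonal of this matrix has norm at most $C\lambda^{-1/2}\|H\|_F$. By (A.6), $|\langle G,H\Gamma H^\top\rangle|\le C\epsilon\|H\|_F^2$. So for large $C_0$, w.h.p.,
$$\nabla^2L(X)[H,H]\ge c\|H\|_F^2,\qquad\|\nabla^2L(X)\|\le C\qquad(X\in\mathcal K,\ H\in\mathcal G). \tag{B.3}$$
Every aligned MLE minimizes $L$ on $\mathcal K$, which proves uniqueness. From now on $X$ denotes this minimizer.

### B.2. A First Rowwise Bound

We write $\zeta_i$ for variables, at least 1, that are $O_P(1)$ uniformly in $i$ and at most $C\sqrt{\log n}$ w.h.p. If $X'\in\mathcal K$ is independent of row $i$ of $A$, then
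$$\Big\|\sum_jE_{ij}v_j'\Big\|\le\zeta_i,\qquad\Big\|\Gamma\sum_jE_{ij}x_j'\Big\|\le\epsilon\zeta_i. \tag{B.4}$$
Indeed, the weights $v_j'$ and $\epsilon^{-1}\Gamma x_j'$ have bounded sums of squares and norms $O(n^{-1/6})$. So Chebyshev's and Bernstein's inequalities apply. Put $a_i=\zeta_i+\nu_i$. W.h.p. $a_i\le C\epsilon^3\sqrt n$.

Let $L^{(i)}$ be $L$ with each edge term at node $i$ replaced by its expectation, up to an additive constant. Let $X^{(i)}$ be a measurable minimizer of $L^{(i)}$ on $\mathcal K$. It is independent of row $i$.

**Lemma B.1.** *W.h.p., $\|x_i\|+\|X-X^{(i)}\|_F\le Ca_i$ for all $i$.*

*Proof.* The constants in this proof do not depend on $D$. The variational inequalities for the two minimizers, together with (B.3), give
$$\|X-X^{(i)}\|_F\le C\|(\nabla L-\nabla L^{(i)})(X^{(i)})\|_F.$$
Row $j\ne i$ of the last matrix is $-\tilde E_{ij}v_i^{(i)}$, and row $i$ is $-\sum_j\tilde E_{ij}v_j^{(i)}$. Given $X^{(i)}$, the $\tilde E_{ij}$ are independent and centered, with $|\tilde E_{ij}-E_{ij}|\le C$. The norm is thus at most $\zeta_i+C\sqrt n\|v_i^{(i)}\|\le C(a_i+\epsilon\|x_i^{(i)}\|)$. For small $\epsilon$ it follows that
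$$\|X-X^{(i)}\|_F\le C(a_i+\epsilon\|x_i\|). \tag{B.5}$$

Since $\|X\|_F^2+\|GV\|_F^2\le Cn$, some node $l\ne i$ has $\|x_l\|+\|\nabla_lL\|\le C$. This node is strictly inside the box. Hence replacing $(x_i,x_l)$ by $(x_i-tx_i,\,x_l+tx_i)$ is feasible in (2) for small $t>0$. Optimality gives $\langle\nabla_iL,x_i\rangle\le C\|x_i\|$.

By the mean value theorem, for some weights $\tilde\omega_{ij}\in[c,C]$,
$$\nabla_iL=-\sum_jE_{ij}v_j+\sum_j\tilde\omega_{ij}v_j(v_j^\top x_i+x_j^\top u_i).$$
Also $\sum_{j\ne i}v_jv_j^\top\succeq I/2$. Using (B.4) at $X^{(i)}$, we obtain
$$\|x_i\|\le C\Big(\nu_i+\Big\|\sum_jE_{ij}v_j\Big\|\Big)\le C(a_i+\epsilon\|X-X^{(i)}\|_F).$$
Combine this with (B.5) and take $C_0$ large. ∎

**Lemma B.2.** *W.h.p., $GV=0$.*

*Proof.* Lemma B.1 and (B.1) give $\|\hat y_{q,i}-y_i^\star\|\le o(1)+C\epsilon<M-M_1$ for all $i$, if $C_0$ is large. Every nearby parameter can be centered by a translation that preserves $L$ and stays in $\mathcal B$. So $\hat Y_q$ is an unconstrained local minimizer. ∎

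### B.3. The Higher-Order Bound

Let $\mathsf H(\eta)$ be the statement that w.h.p., for all $i$,
$$\|x_i\|\le C(\sqrt{\log n}+\eta\nu_i),\qquad\|B_i\|\le C\eta\sqrt n .$$
Lemma B.1 and the Cauchy–Schwarz inequality give $\mathsf H(1)$.

**Lemma B.3.** *Let $\eta\in\{1,\epsilon,\epsilon^2\}$ and assume $\mathsf H(\eta)$. Then $\mathsf H(\epsilon\eta)$ holds. Moreover, w.h.p., for all $i$,*
$$\|\hat S_i-S_i\|\le C(\epsilon\eta+\epsilon^2),\qquad\|S_ix_i-\xi_i\|\le C\epsilon(\zeta_i+\eta\nu_i+\|x_i\|). \tag{B.6}$$

*Proof.* All bounds below hold w.h.p., simultaneously in $i$.

*Step 1: the row equation.* By (A.1), (B.1) and $\mathsf H(\eta)$,
$$\max_{j,l}|\Delta_{jl}|\le C\epsilon\eta,\qquad\Big(\sum_j\Delta_{ij}^2\Big)^{1/2}\le C(\|x_i\|+\nu_i). \tag{B.7}$$
We also have
$$\Big\|\sum_jF_{ij}v_jv_j^\top\Big\|\le C\epsilon^3,\qquad\Big\|\sum_jF_{ij}v_jx_j^\top\Big\|\le C\epsilon^3\sqrt n. \tag{B.8}$$
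To see (B.8), note that at $X^{(i)}$ Hoeffding's inequality bounds the two sums by $C\sqrt{\log n/\lambda}$ and $C\sqrt{n\log n/\lambda}$. Passing to $X$ costs $Ca_i/\lambda$ and $Ca_i$.

Put $t_i=\sum_jE_{ij}x_j$ and $N_i=\sum_j\omega_{ij}x_jx_j^\top$, so that $\|N_i\|\le Cn$. Then
$$\sum_j\omega_{ij}v_jv_j^\top=S_i+B_i\Gamma+\Gamma B_i^\top+\Gamma N_i\Gamma,\qquad\sum_j\omega_{ij}v_jx_j^\top=B_i+\Gamma N_i.$$
The first identity, with (B.7)–(B.8), proves the first bound in (B.6). Substituting (A.2) into $GV=0$ gives
$$S_ix_i+B_iu_i=\xi_i+\Gamma(t_i-N_iu_i)-\Gamma N_i\Gamma x_i+e_i, \tag{B.9}$$
where $e_i=\sum_jR_{ij}v_j-(B_i\Gamma+\Gamma B_i^\top)x_i$. By (B.7)–(B.8) and $\mathsf H(\eta)$,
$$\|e_i\|\le C\epsilon\eta(\|x_i\|+\nu_i).$$

*Step 2: the attenuation term.* Define
$$\chi_i=\sum_j\omega_{ij}S_j^{-1},\qquad x_i^0=S_i^{-1}\xi_i,\qquad x_i^1=S_i^{-1}\Gamma\Big(\sum_jE_{ij}x_j^0-\chi_iu_i\Big).$$
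Then $\|X^0\|_F\le C\sqrt n$ and $\|X^1\|_F\le C\epsilon\sqrt n$. The columns of $X^0$ are score vectors, and $\mathbb E\,x_j^0x_j^{0\top}=S_j^{-1}$. For any given score vector $\phi$, Lemma A.2(a), (c) and (d) give
$$\Big\|\sum_j\omega_{ij}x_j^0x_j^{0\top}-\chi_i\Big\|\le Cn^{0.51},\qquad\|\phi^\top X^1\|\le Cn^{1.01}/\lambda\le Cn^{0.51}. \tag{B.10}$$
Note that $n^{0.51}\le\epsilon^2n\le\eta n$.

Equation (B.9) first gives $\|X-X^0\|_F\le C(\eta+\epsilon)\sqrt n$. Hence $\|N_i-\chi_i\|\le C(\eta+\epsilon)n$. Inserting both bounds into (B.9) gives
$$\|X-X^0-X^1\|_F\le C\eta\sqrt n. \tag{B.11}$$
Now expand $N_i$ at $X^0+X^1$. The cross terms are bounded by (B.10), and $\|X^1\|_F^2\le C\epsilon^2n$. Therefore
$$\|N_i-\chi_i\|\le C\eta n. \tag{B.12}$$

*Step 3: linear functionals.* Let $\mathcal HX$ be the matrix with rows $S_ix_i+B_iu_i$. The operator $\mathcal H$ is deterministic and symmetric, with quadratic form $\frac12\sum_{i\ne j}\omega_{ij}(x_i^\top u_j+u_i^\top x_j)^2$. As in (B.3), it is coercive on $\mathcal G$. So on $\mathcal G$, each entry of each $B_l$ equals $\langle K,\mathcal HX\rangle$ for a deterministic $K$ with $\|K\|_F\le C$.

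Let $K$ have rows $g_i$, and pair it with (B.9). The columns of $\lambda EK\Gamma$ are score vectors, and
$$\mathbb E\langle EK\Gamma,X^0\rangle=\sum_ig_i^\top\Gamma\chi_iu_i.$$
Lemma A.2(c), (B.10) and (B.11) then yield
$$\sum_ig_i^\top\Gamma t_i=\langle EK\Gamma,X\rangle=\sum_ig_i^\top\Gamma\chi_iu_i+O(\eta n/\lambda).$$
By (B.12), $\sum_ig_i^\top\Gamma N_iu_i$ has the same expansion, so the leading terms cancel. Next,
$$\sum_ig_i^\top\Gamma N_i\Gamma x_i=\sum_ig_i^\top\Gamma\chi_i\Gamma x_i^0+O\{\epsilon^2(\eta+\epsilon)\sqrt n\}.$$
The sum on the right and $\sum_ig_i^\top\xi_i$ are both $O(n^{0.01})$ by Lemma A.2(a). Finally, $\sum_ig_i^\top e_i=O(\epsilon\eta\sqrt n)$. Since $\eta\ge\epsilon^2$, we conclude that
$$\|B_l\|\le C\epsilon\eta\sqrt n\quad\text{for all }l. \tag{B.13}$$

*Step 4: the self-influence term.* Fix $i$. Let $A'$ be $A$ with the edges at node $i$ resampled, and mark its associated quantities by primes. Its aligned MLE $X'$ has the law of $X$ and is independent of row $i$ of $A$. Both data sets have the same $X^{(i)}$. So $H=X-X'\in\mathcal G$, with rows $h_j$, satisfies $\|H\|_F\le Ca_i$.

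Let $\Pi$ be the projection onto $\mathcal G^\perp$, which has bounded rank. Put $\mathcal A=\nabla^2L'(X')+C'\Pi$. By (B.3), $cI\preceq\mathcal A\preceq CI$ for a large constant $C'$. Let $\mathcal R=\mathcal A^{-1}$, with node blocks $\mathcal R_{jl}$.

We first approximate the diagonal blocks of $\mathcal R$. Write $\mathcal A=\mathcal S+\mathcal O$, where $\mathcal S=\operatorname{blkdiag}(S_j)$. The Hessian has diagonal blocks $\hat S_j'$ and off-diagonal blocks $-\ell''v_l'v_j'^\top-G'_{jl}\Gamma$. By the first bound in (B.6) and $\|G'\|_F\le Cn$,
$$\sum_j\|\mathcal O_{jj}\|\le C\eta n,\qquad\|\mathcal O\|_F^2\le C\epsilon^2n.$$
In the identity
$$\mathcal R=\mathcal S^{-1}-\mathcal S^{-1}\mathcal O\mathcal S^{-1}+\mathcal S^{-1}\mathcal O\mathcal R\mathcal O\mathcal S^{-1},$$
the last term is positive semidefinite with trace at most $C\|\mathcal O\|_F^2$. Hence
$$\sum_j\|\mathcal R_{jj}-S_j^{-1}\|\le C\eta n. \tag{B.14}$$

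Next we linearize along the segment from $X'$ to $X$. The first bound in (B.7) holds throughout the segment. Along it, $V$ varies by at most $Ca_i/\lambda$ and $G'$ by at most $Ca_i$, in Frobenius norm. By (A.3), the Hessian of $L'$ therefore varies by at most $C\epsilon\eta$. Since $\nabla L'(X')=\nabla L(X)=0$,
$$\mathcal AH=\nabla L'(X)-\nabla L(X)+O_F(\epsilon\eta a_i).$$
Row $l\ne i$ of the gradient difference is $\{E_{il}-E'_{il}+O(|\Delta_{il}|)\}v_i$. By (B.7) and (B.1), the $O(|\Delta_{il}|)$ terms are absorbed by the remainder. Row $i$ of $\mathcal AH$, call it $f_i$, has norm at most $Ca_i$. Thus
$$\sum_jE_{ij}h_j=\Big\{\sum_{j,l}E_{ij}\mathcal R_{jl}(E_{il}-E'_{il})\Big\}v_i+\Big\{\sum_jE_{ij}\mathcal R_{ji}\Big\}f_i+O(\epsilon\eta\sqrt n\,a_i).$$

Condition on $A'$. By Lemma A.2(a)–(b) and (B.14), the first brace is $\chi_i+O(\eta n)$ and the second is $O(n^{0.01})$. Use $v_i=u_i+\Gamma x_i$, and apply (B.4) to $X'$. This gives
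$$\|\Gamma(t_i-\chi_iu_i)\|\le C\epsilon(\zeta_i+\eta\nu_i+\|x_i\|). \tag{B.15}$$

*Step 5: conclusion.* Insert (B.12), (B.13) and (B.15) into (B.9). The terms $\Gamma\chi_iu_i$ cancel, which gives the second bound in (B.6). Now use $\|\xi_i\|\le C\sqrt{\log n}$, and bound $\epsilon\|x_i\|$ by $\mathsf H(\eta)$. Together with (B.13), this proves $\mathsf H(\epsilon\eta)$. ∎

Three applications of Lemma B.3 give $\mathsf H(\epsilon^3)$. With (B.2), this proves Theorem 1(i).

In part (ii) we have $\epsilon\to0$ and $\epsilon^3\nu_i\to0$ for $i\in\mathcal I$. Take $\eta=\epsilon^2$ in (B.6). It shows first that $x_i=O_P(1)$, and then that $S_ix_i-\xi_i=o_P(1)$. Lemma A.4 gives (3). ∎

## C. Proof of Theorem 2

In this section write $\lambda=\lambda_1$ and $\mathbf u=Z^\star/\sqrt\lambda$. Adding independent $\mathcal N(\Theta^\star_{ii},2)$ diagonal entries gives $\tilde A=\lambda\mathbf u\mathbf u^\top+W$, with $W$ from the Gaussian orthogonal ensemble. Let $J_n=I-1_n1_n^\top/n$. Let $(\mu,\mathbf v)$ be the top eigenpair of $J_n\tilde AJ_n$, with $\gamma=\mathbf u^\top\mathbf v\ge0$.

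*Step 1: the eigenpair.* We need the classical spiked-matrix formulas [3] with an error rate. Let $\beta_l$ be the eigenvalues of $W/\sqrt n$ compressed to $\{1_n,\mathbf u\}^\perp$. Let $g_l$ be the coordinates of $W\mathbf u$ in the corresponding eigenbasis. They are independent standard normals, independent of the $\beta_l$.

With $t=\mu/\sqrt n$, the eigenvector equation gives
$$t=\frac1\varrho+\frac{\mathbf u^\top W\mathbf u}{\sqrt n}+\frac1n\sum_l\frac{g_l^2}{t-\beta_l},\qquad\gamma^{-2}=1+\frac1n\sum_l\frac{g_l^2}{(t-\beta_l)^2}.$$
With probability tending to one, $t\ge4$ and $\max_l|\beta_l|\le3$. By Fact 2 and Kolmogorov's maximal inequality, the distribution function of $n^{-1}\sum_lg_l^2\delta_{\beta_l}$ is uniformly within $O_P(n^{-1/2})$ of that of $\rho_{\rm sc}$.

Write $t=\sigma+1/\sigma$ with $0<\sigma<1$. Integration by parts shows that the two averages equal $\sigma$ and $\sigma^2/(1-\sigma^2)$, with relative error $O_P(n^{-1/2})$. Thus $1/\sigma=1/\varrho+O_P(n^{-1/2})$, and
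$$\mu=\lambda(1+\varrho^2)+O_P(1),\qquad1-\gamma^2=\varrho^2\{1+O_P(n^{-1/2})\}. \tag{C.1}$$

By orthogonal invariance, $\mathbf v=\gamma\mathbf u+\sqrt{1-\gamma^2}\,\vartheta$, with $\vartheta$ uniform on the unit sphere of $\{1_n,\mathbf u\}^\perp$. Since $s\gtrsim\sqrt n$, we have $\mathbf u_1\to0$. So $N_n=\sqrt n\,\vartheta_1\xrightarrow{d}\mathcal N(0,1)$.

*Step 2: comparison with the MLE.* Put $\tilde Z=\sqrt\mu\,\mathbf v$ and $\tilde\alpha=\{I-1_n1_n^\top/(2n)\}W1_n/n$. By (C.1), the associated $\tilde X$ satisfies $\tilde x_{12}=O_P(1)$ and
$$\tilde x_{11}=\lambda\big(\sqrt{1-\varrho^4}-1\big)\mathbf u_1+\sqrt{1+\varrho^2}\,N_n+o_P(1). \tag{C.2}$$
The same formulas give $\|\tilde X\|_F^2\le(2+\varrho^2+\varrho^6)n+o_P(n)$, $\|\tilde Z\|_\infty\le M_1+o_P(1)$ and $\|\tilde\alpha\|_\infty=o_P(1)$. Hence $\tilde X\in\mathcal K$ with probability tending to one.

The residual $\tilde A-\tilde\Theta=J_n\tilde AJ_n-\mu\mathbf v\mathbf v^\top$ annihilates $1_n$ and $\tilde Z$. So row $i$ of $\nabla L(\tilde X)$ is $(\tilde A-\tilde\Theta)_{ii}\tilde v_i$. By (B.3), $\|X-\tilde X\|_F=O_P(\sqrt{\log n})$. The first $s\gtrsim\sqrt n$ rows of $X-\tilde X$ are exchangeable on the event of uniqueness, so $x_1-\tilde x_1=o_P(1)$.

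*Step 3: studentization.* We have $\hat S_1=V^\top V-v_1v_1^\top=\operatorname{diag}(1+\varrho^2,1)+o_P(1)$. Lemma A.4(a) gives $T_n=\sqrt{1+\varrho^2}\,x_{11}+o_P(\|x_1\|)$. The expansion now follows from (C.2) and the identity $\lambda\varrho^4\mathbf u_1=\sqrt{b_1^2-\varrho^6}$.

If (3) holds, tightness forces $b_1$ to be bounded. The variance and mean of any subsequential limit then force $\varrho\to0$ and $b_1\to0$. The converse is Theorem 1(ii). ∎

## D. Proof of Theorem 3

Put $\mathsf w=\{r+1,\dots,k\}$, $d=k-r$ and $\tau=1/\log n$. Let $\Gamma_0$ be the coordinate projection onto $\mathsf w$. The assumptions give
$$U_{\mathsf s}^\top U_{\mathsf s}=I,\qquad\|U_{\mathsf w}\|_F\to0,\qquad\sqrt n\,\Gamma\to\Gamma_0. \tag{D.1}$$
Let $X$ correspond to the aligned MLE, and put $x_i^0=(S_i^{\mathsf s})^{-1}\xi_i^{\mathsf s}$. We work on events of probability tending to one.

We use the following consequence of Taylor's theorem twice. Suppose $\|\Delta\|_F=O(\sqrt n)$, and $\max|\Delta_{ij}|=o(1)$ on a rectangle of pairs. Then, summing over that rectangle,
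$$\sum\{\ell(\Theta_{ij};A_{ij})-\ell(\Theta^\star_{ij};A_{ij})\}=\sum\{E_{ij}\Delta_{ij}-\tfrac12\omega_{ij}\Delta_{ij}^2\}+o(n). \tag{D.2}$$
Indeed, $(\Delta_{ij}^2)$ restricted to the rectangle has bounded rank and Frobenius norm $o(\sqrt n)$. Its inner product with $F$ is therefore $o(n)$, and so is the cubic remainder. Diagonal terms may be included in quadratic sums, because $\sum_i\Delta_{ii}^2\le Cn^{-1/2}\|X\|_F^2=o(n)$.

**Lemma D.1.** *Let $J$ be a deterministic symmetric matrix of fixed size and bounded norm. Consider a deterministic family of at most $\exp(n^{0.8})$ positive definite matrices $\mathcal Z$ with $\|\mathcal Z\|\le n^{1/3}$. With probability tending to one, every member satisfies*
$$n^{-1/2}E\otimes J\preceq\mathcal Z^{-1}+\operatorname{blkdiag}_i\Big(n^{-1}\sum_j\omega_{ij}J\mathcal Z_{jj}J\Big)+\tau I.$$

*Proof.* Truncate $E$ as in Lemma A.1, and let $\mathcal X$ be the resulting left side. In Fact 1 we have $\sigma=O(1)$, $v=O(n^{-1/2})$ and $R_0=O(n^{-1/2}\log^2n)$. So the largest eigenvalue appearing there has median at most $n^{-1/7}$.

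This eigenvalue is a convex, $Cn^{-1/2}$-Lipschitz function of independent variables bounded by $2\log^2n$. By Talagrand's convex concentration inequality [19], it exceeds $\tau/2$ with probability at most $4\exp(-cn/\log^6n)$. This permits the union bound.

The diagonal blocks of $\mathbb E[\mathcal X\mathcal Z\mathcal X]$ are dominated by those displayed. Its off-diagonal block $(i,l)$ is $n^{-1}J\mathcal Z_{li}J$ times a bounded variance. These blocks together have norm at most $C\|\mathcal Z\|_F/n\le Cn^{-1/6}$. ∎

*Step 1: a partition of the nodes.* Define
$$\mathcal T=\{i:\|x_i\|>n^{1/8}\text{ or }\|u_i\|>n^{-3/8}\},\qquad\mathcal T_0=\{i:\|x_i\|>n^{1/3}\}\subset\mathcal T.$$
By Lemma A.3, $|\mathcal T|\le Cn^{3/4}$ and $|\mathcal T_0|\le Cn^{1/3}$. Therefore
$$\sum_{i\in\mathcal T_0}(\|u_i\|^2+\|v_i\|^2)\to0. \tag{D.3}$$
Call a pair *good* if one node is outside $\mathcal T$ and the other is outside $\mathcal T_0$. The good pairs form two rectangles, and on them $|\Delta_{ij}|\le Cn^{-1/24}$ by (A.1).

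Put two nodes in the same cell if both of the following hold:

- their true parameters lie in the same cube of a grid of side $\tau$;
- corresponding entries of $\sqrt n\,u_i$ lie between the same consecutive points of $\{0\}\cup\{\pm\tau(1+\tau)^l:l\ge0\}$.

There are at most $\log^Cn$ cells, and they are deterministic. Refine the partition by making every node of $\mathcal T$ a singleton. Let $P$ be the projection that averages over each part. Then
$$\operatorname{tr}P\le Cn^{3/4},\qquad\|U-PU\|_F\le C\tau.$$

By Lemma A.1, there are symmetric weights $\bar\omega_{ij}$, constant on pairs of cells, with $\max|\bar\omega_{ij}-\omega_{ij}|\to0$. Write $\bar X=PX$, $\bar V=PV$ and $\Phi=X-\bar X$, where $\Phi$ has rows $\phi_i$. Note that $\phi_i=0$ for $i\in\mathcal T$. Summing over all pairs, including the diagonal, define
$$q_1=\sum_{i,j}\bar\omega_{ij}(\bar v_i^\top\phi_j)^2,\qquad q_2=\frac1n\sum_{i,j}\bar\omega_{ij}(\phi_i^\top\Gamma_0\phi_j)^2.$$

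*Step 2: the curvature term.* Let $\omega'_{ij}=\bar\omega_{ij}$ on good pairs. Elsewhere let $\omega'_{ij}$ be the lower bound of $-\ell''$ on $\mathcal B$. By (D.2) and strong concavity,
$$L(Y^\star)-L(\hat Y)\le\tfrac12\langle E,\Delta\rangle-\tfrac14\sum_{i,j}\omega'_{ij}\Delta_{ij}^2+o(n).$$
The weights $\omega'$ are constant on pairs of parts. So the four components of $\Delta$ determined by $P$ and $P^\perp=I-P$ are orthogonal in the weighted inner product. By (A.1) and (D.1),
$$P^\perp\Delta P=\Phi\bar V^\top+o_F(\sqrt n),\qquad P^\perp\Delta P^\perp=n^{-1/2}\Phi\Gamma_0\Phi^\top+o_F(\sqrt n).$$
The second leading term is supported on good pairs. So is the first, apart from columns in $\mathcal T_0$, which are negligible by (D.3). Hence
$$\sum_{i,j}\omega'_{ij}\Delta_{ij}^2\ge c\|P\Delta P\|_F^2+2q_1+q_2-o(n). \tag{D.4}$$

*Step 3: the noise term.* Let $Q_i$ be the average of $\phi_j\phi_j^\top$ over the part containing $i$, so that $\|Q_i\|\le n^{1/4}$. On each part choose a symmetric $\tilde Q_i$ with entries in $n^{-1}\mathbb Z$ and $Q_i+\tau I\preceq\tilde Q_i\preceq Q_i+2\tau I$. Let $\iota$ embed the $\mathsf w$ coordinates into $\mathbb R^{k+1}$, and set
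$$\Psi_i=\{\tilde Q_i^{-1}+\iota(\iota^\top\tilde Q_i\iota)^{-1}\iota^\top\}^{-1}.$$
The definition and Woodbury's identity give
$$\Psi_i\preceq\tilde Q_i,\qquad\Gamma_0\Psi_i\Gamma_0=\tfrac12\Gamma_0\tilde Q_i\Gamma_0,\qquad\operatorname{tr}(\Psi_i^{-1}Q_i)\le k+1+d. \tag{D.5}$$

Now take
$$\psi_i=\begin{pmatrix}x_i\\\sqrt n\,u_i\end{pmatrix},\qquad J=\begin{pmatrix}\sqrt n\,\Gamma&I\\I&0\end{pmatrix},\qquad\mathcal Z_{ij}=P^\perp_{ij}\begin{pmatrix}\Psi_i&0\\0&\tau I\end{pmatrix}+\tau^{-1}P_{ij}I.$$
Then $\langle E,\Delta\rangle=\psi^\top(n^{-1/2}E\otimes J)\psi$ and $\|\psi\|^2\le Cn$. The vector $J\psi_i$ stacks $\sqrt n\,v_i$ and $x_i$.

The matrix $\mathcal Z$ is positive definite with norm $O(n^{1/4})$. It is determined by $\mathcal T$ and the $\tilde Q_i$, so it takes at most $\exp(Cn^{3/4}\log n)$ values. Lemma D.1 therefore applies. By (D.5),
$$\psi^\top\mathcal Z^{-1}\psi=\sum_i\phi_i^\top\Psi_i^{-1}\phi_i+\frac n\tau\|P^\perp U\|_F^2+O(\tau n)\le(k+1+d)n+o(n).$$
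The block-diagonal term contributes at most
$$\sum_{i,j}\omega_{ij}v_i^\top\Psi_jv_i+C\tau n+C\tau^{-1}\operatorname{tr}P.$$

In this sum, replace $\omega$ by $\bar\omega$ and use $V=\bar V+n^{-1/2}\Phi\Gamma_0+o_F(1)$. The errors are $o(n)$ because $\sum_j\|\Psi_j\|\le Cn$. The cross terms vanish because $\phi_i$ sums to zero on each part. By (D.5), the sum is at most $q_1+q_2/2+o(n)$. Thus
$$\langle E,\Delta\rangle\le(k+1+d)n+q_1+q_2/2+o(n).$$
When this is combined with Step 2, both $q_1$ and $q_2$ cancel:
$$L(Y^\star)-L(\hat Y)\le\tfrac12(k+1+d)n-c\|P\Delta P\|_F^2+o(n). \tag{D.6}$$

*Step 4: a matching lower bound.* Minimize $\frac1{2n}\sum_{i,j=1}^n\beta_i\omega_{ij}\beta_j-\sum_i\log\beta_i$ over positive vectors $\beta$. The minimizer satisfies
$$n^{-1}\sum_{j=1}^n\beta_i\omega_{ij}\beta_j=1\quad\text{for all }i.$$
Since $\omega_{ij}\asymp1$, this implies $\beta_i\asymp1$.

Let $\check E_{ij}=\sqrt{\beta_i\beta_j/n}\,E_{ij}$. The first assertion of Fact 2 holds for $\check E$, because adding an independent diagonal changes it by $o_P(1)$ in norm. Fix a continuous $f$ of compact support with $\int f^2d\rho_{\rm sc}=2$. Let $\Xi$ be an independent $n\times d$ standard Gaussian matrix, and put
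$$\Upsilon=\operatorname{diag}(\beta)^{1/2}f(\check E)\,\Xi,$$
with rows $\upsilon_i$.

Consider the test point whose $\mathsf s$ columns are $X^0$ and whose $\mathsf w$ columns are $\Upsilon$. Its rows are uniformly $O_P(\sqrt{\log n})$, and its Frobenius norm is $O_P(\sqrt n)$. After a centering translation it is feasible in (2), and (D.2) applies to all pairs. By (D.1), its matrix $\Delta$ is
$$(X^0U_{\mathsf s}^\top+U_{\mathsf s}X^{0\top})+n^{-1/2}\Upsilon\Upsilon^\top,$$
up to a matrix of bounded rank and Frobenius norm $o_P(\sqrt n)$.

The sums $\sum_j\omega_{ij}u_jx_j^{0\top}$ and $\sum_j\omega_{ij}u_j\upsilon_j^\top$ are $O_P(n^{0.01})$ uniformly in $i$. This follows from Lemma A.2(a) and from Gaussian tails given $A$. So the weighted inner products between the three summands of $\Delta$ are $o_P(n)$. By Lemma A.2(c), the first two summands contribute to the log-likelihood gain the amount
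$$\tfrac12\sum_i\xi_i^{\mathsf s\top}x_i^0+o_P(n)=\tfrac12(r+1)n+o_P(n).$$

Given $A$, concentration of Gaussian quadratic forms and Fact 2 yield
$$n^{-1/2}\langle E,\Upsilon\Upsilon^\top\rangle=nd\int xf^2d\rho_{\rm sc}+o_P(n),\qquad\sum_i\frac{\|\upsilon_i\|^2}{\beta_i}=2nd+o_P(n),$$
and, uniformly in $i$,
$$n^{-1}\sum_j\omega_{ij}\upsilon_j\upsilon_j^\top=2\beta_i^{-1}I+o_P(1).$$
The third summand therefore contributes $nd\{\frac12\int xf^2d\rho_{\rm sc}-1\}+o_P(n)$. Concentrating $f$ near 2 makes the integral arbitrarily close to 4. Hence
$$L(Y^\star)-L(\hat Y)\ge\{\tfrac12(r+1)+d\}n-o_P(n)=\tfrac12(k+1+d)n-o_P(n).$$
With (D.6), this proves part (ii). It also shows that $\|P\Delta P\|_F=o_P(\sqrt n)$.

*Step 5: the averages over parts vanish.* By (D.1),
$$P\Delta P=\bar X_{\mathsf s}U_{\mathsf s}^\top+U_{\mathsf s}\bar X_{\mathsf s}^\top+n^{-1/2}\bar X_{\mathsf w}\bar X_{\mathsf w}^\top+o_F(\sqrt n).$$
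Multiplying on both sides by $I-U_{\mathsf s}U_{\mathsf s}^\top$ shows that $\|(I-U_{\mathsf s}U_{\mathsf s}^\top)\bar X_{\mathsf w}\|_F=o_P(\sqrt n)$.

Next, $U^\top\bar X=U^\top X+o(\sqrt n)$. By (A.4), $U_{\mathsf s}^\top X_{\mathsf w}=o(\sqrt n)$. So $\|\bar X_{\mathsf w}\|_F=o_P(\sqrt n)$.

Now apply (A.5) to $\bar X_{\mathsf s}$. Its trace term is at least $-o(n)$, because $X\in\mathcal G$. We obtain $\|\bar X\|_F=o_P(\sqrt n)$. Replacing $\omega$ by $\bar\omega$ and $U$ by $PU$ in the definition of $B_i$ then gives
$$\max_i\|B_i\|=o_P(\sqrt n). \tag{D.7}$$

*Step 6: the score equations decouple.* Nodes outside $\mathcal T$ are strictly inside the box. Opposite small displacements of two such nodes are feasible in (2). So $-(GV_{\mathsf s})_i$ equals a common vector $\gamma$ for all $i\notin\mathcal T$.

By (A.6) and (D.1), $GV_{\mathsf s}=GU_{\mathsf s}+o_F(\sqrt n)$. By (A.1) and (A.2),
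$$(GU)_i=\xi_i-S_ix_i-B_iv_i+(RU)_i.$$

We claim that the rows of $RU$ outside $\mathcal T$ have total Frobenius norm $o(\sqrt n)$. For columns of $R$ in $\mathcal T_0$, use $|R_{ij}|\le C|\Delta_{ij}|$ and (D.3). On $\mathcal T^c\times\mathcal T_0^c$, use (A.1) and the entrywise-product bound $\|F\circ ab^\top\|\le\|F\|\|a\|_\infty\|b\|_\infty$. They show that this block of $R$ has operator norm $O(n^{1/2-1/24})$, which proves the claim.

The $(\mathsf s,\mathsf w)$ blocks of the $S_i$ are uniformly $o(1)$. With (D.7), we conclude that
$$\sum_{i\notin\mathcal T}\|x_i^{\mathsf s}-x_i^0-(S_i^{\mathsf s})^{-1}\gamma\|^2=o_P(n).$$
The average of $x_i^{\mathsf s}$ over $\mathcal T^c$ is $o_P(1)$ by Step 5. The average of $x_i^0$ is $o_P(1)$ by Lemma A.2(a) and $|\mathcal T|=o(n)$. Since $(S_i^{\mathsf s})^{-1}\succeq cI$, it follows that $\gamma=o_P(1)$.

It remains to treat $\hat S_i^{\mathsf s}$ for $i\notin\mathcal T$. Replacing $V_{\mathsf s}$ by $U_{\mathsf s}$ costs $o(1)$. Replacing $\hat\Theta$ by $\Theta^\star$ costs $o(1)$, by (D.3) and the bound on good pairs. Hoeffding's inequality then gives $\max_{i\notin\mathcal T}\|\hat S_i^{\mathsf s}-S_i^{\mathsf s}\|=o_P(1)$.

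Finally, define the deterministic numbers
$$\delta_i=\mathbb E\min\{1,\ \|x_i^{\mathsf s}-x_i^0\|+\|\hat S_i^{\mathsf s}-S_i^{\mathsf s}\|\}.$$
We have shown that their average $\bar\delta$ tends to zero. So $\mathcal J_n=\{i:\delta_i>\bar\delta^{1/2}\}$ has $o(n)$ elements. Outside this set Lemma A.4(b) applies, which proves part (i). ∎

## References

1. Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. J. and Sussman, D. L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhyā A* 78.
2. Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics* 235.
3. Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
4. Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.
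5. Cui, C. and Xu, G. (2026). Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.
6. El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.
7. Erdős, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229.
8. Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.
9. Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
10. Landa, B., Zhang, T. T. C. K. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* 4.
11. Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
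12. Li, J., Wu, S., Cui, C., Xu, G. and Zhu, J. (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.
13. Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.
14. Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.
15. Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21.
16. Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.
17. Subag, E. (2023). TAP approach to multispecies spherical spin glasses II: the free energy of the pure models. *Ann. Probab.* 51.
18. Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
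19. Talagrand, M. (1996). A new look at independence. *Ann. Probab.* 24.
20. Tian, Y., Sun, J. and He, Y. (2026). Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.
21. Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.* 22.
22. Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. ICML.*
23. Xie, F. and Zhang, Y. (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
24. Yan, H. and Levin, K. (2024). Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models. arXiv:2410.24195.
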